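# Decision algorithms for fragments of real analysis over analytic functions and polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifier-free language $\mathit{RDF}^+$ of Buriola, Cantone, Cincotti, Omodeo and Spartà extends Tarski's elementary algebra with variables for $C^1$ functions. It expresses comparisons, monotonicity, convexity and bounds on first derivatives over intervals, which may be open or unbounded. Its extension $\mathit{RDF}^*$ also has sums and scalar multiples of functions. We ask what happens when the function variables range over analytic functions on $\mathbb R$, or over real polynomials of arbitrary degree.

In both cases satisfiability of $\mathit{RDF}^*$ formulas is decidable, and is $\exists\mathbb R$-complete. A formula with an analytic model has an entire one. A formula with a polynomial model has one of at most doubly exponential degree, and doubly exponential degrees can be necessary.

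We also identify all obstructions. A formula has an analytic model exactly when it has a $C^1$ model whose functions, together with the affine ones, obey the principle of isolated zeros and Kontsevich's theorem on four graphs through a point. For $\mathit{RDF}^*$, linear combinations must be included. For polynomial models, three conditions at infinity are added.

**Key words:** Decidable theories, Tarski's elementary algebra, analytic functions, shape-preserving interpolation, separable permutations.

**MS Classification 2020:** 03B25, 26E05, 41A29.

## Introduction

This paper studies a decidable fragment of real analysis under the requirement that its function variables denote analytic functions, or polynomials.

Tarski's decision method for the elementary algebra of real numbers, EAR [15], underlies a series of satisfiability tests for languages with function variables. The early ones concern continuous functions (see [4, 5]). The theories $\mathit{RDF}^+$ [3] and $\mathit{RDF}^*$ [2] concern $C^1$ functions. Their completeness proofs assemble a model piece by piece between finitely many points, which cannot be done with analytic functions.

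The change of semantics produces new valid formulas. The identity theorem supplies obvious ones. The open intervals of [3] supply a less obvious one, because they allow us to write

$$
(f_1<f_2<f_3<f_4)_{]-1,0[}\ \wedge\ (f_2<f_4<f_1<f_3)_{]0,1[}. \tag{1}
$$

This formula has $C^\infty$ models. Kontsevich observed that it has no polynomial model, and the same proof excludes analytic ones (see [12]). Hence our question:

> *Which formulas have analytic models, and which have polynomial models? Can this be decided, and are there further obstructions?*

We answer it for $\mathit{RDF}^*$, and so for $\mathit{RDF}^+$.

1. Both satisfiability problems are decidable. They are $\exists\mathbb R$-complete, that is, polynomial-time equivalent to the existential fragment of EAR. Analytic models can be replaced by entire ones (Theorems 3.6 and 3.7).
2. A formula $\varphi$ with a polynomial model has one of degree at most $2^{2^{|\varphi|^{O(1)}}}$ (Theorem 3.8). Some formulas with $O(n)$ symbols require degree at least $2^{2^n}$ (Example 1.4).
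3. Isolated zeros and Kontsevich's theorem, applied to the functions of a model and to the affine functions, account for the whole difference between $C^1$ and analytic satisfiability. For $\mathit{RDF}^*$ they must be applied to the linear span. Three conditions at infinity account for the remaining difference with polynomials (Theorem 4.2).

The method is a local-to-global principle. A formula mentions finitely many points. At each of them we look for a polynomial germ of small degree which satisfies the constraints on both sides at once. Neighbouring germs are tied together only by shared linear identities and by the inequalities of the mean value theorem. Together with a test at infinity, this is a problem of EAR. We then show that any solution can be turned into a single entire or polynomial map.

The article is organized as follows. Section 1 recalls the languages and gives examples. Section 2 describes the algorithm, and Section 3 proves it correct and bounds the degree of models. Section 4 determines the obstructions. Section 5 discusses related work.

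## 1. The Theories

### 1.1 Syntax and semantics

The language $\mathit{RDF}^*$ has numerical variables and function variables.

*Function terms* are built from function variables by the operations $f+g$ and $s\cdot f$, where $s$ is a numerical term. *Numerical terms* are built from numerical variables, $0$ and $1$ by $+,-,\cdot$ and the constructs $f(s)$ and $D[f](s)$, where $f$ is a function term. An *interval spec* $A$ describes an open, half-open or closed interval whose ends are numerical terms or $\pm\infty$.

The *atoms* are

$$
s=t,\qquad s>t,\qquad (f=g)_A,\qquad (f>g)_A,\qquad (D[f]\bowtie t)_A,
$$

with ${\bowtie}\in\{=,<,>,\le,\ge\}$, together with $\mathrm{Up}(f)_A$, $\mathrm{Down}(f)_A$, $\mathrm{Convex}(f)_A$, $\mathrm{Concave}(f)_A$ and the strict versions of these four. *Formulas* are propositional combinations of atoms, and $|\varphi|$ is the length of $\varphi$. The fragment in which all function terms are variables is $\mathit{RDF}^+$.

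An assignment gives real values to the numerical variables and $C^1$ functions $\mathbb R\to\mathbb R$ to the function variables. The symbol $D$ denotes differentiation. An atom with subscript $A$ asserts its property throughout $A$. The predicates Up and Down mean nondecreasing and nonincreasing.

A model is *analytic*, *entire* or *polynomial* if all its functions are, respectively, real-analytic on $\mathbb R$, restrictions of entire functions, or real polynomials. An *affine* function is a polynomial of degree at most one.

### 1.2 Examples

Let $\theta$ be the $C^\infty$ function with $\theta(0)=\theta'(0)=0$ and $\theta''(x)=e^{-1/x^2}$ for $x\ne0$. It is strictly convex, and all its derivatives vanish at $0$.

**Example 1.1.** Formula (1) has the $C^\infty$ model equal to $(1,2,3,4)\,\theta$ for $x\le0$ and to $(3,1,4,2)\,\theta$ for $x\ge0$. Two of these graphs meet only at the origin, so the identity theorem does not explain the lack of an analytic model.

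**Example 1.2.** With convexity, three functions are enough. Consider

$$
\begin{aligned}
&(f<g<h)_{]-1,0[}\ \wedge\ (f<h)_{]0,1[}\ \wedge\ f(0)=h(0)\\
&\wedge\ \mathrm{Strict\_Convex}(f)_{[-1,0]}\ \wedge\ \mathrm{Strict\_Convex}(g)_{[0,1]}\ \wedge\ \mathrm{Strict\_Concave}(h)_{[0,1]}.
\end{aligned}
$$

A $C^\infty$ model is $(f,g,h)=(1,2,3)\,\theta$ for $x\le0$ and $(-2,1,-1)\,\theta$ for $x\ge0$. Section 2.2 shows that there is no analytic one.

**Example 1.3.** Replace the two intervals of (1) by $]-\infty,-1[$ and $]1,+\infty[$. There is now an analytic model of the form $f_i=\alpha_i+\beta_i\tanh(\mu x)$, with $\mu$ large. There is no polynomial model: for large $d$, the polynomials $x^{2d}f_i(1/x)$ would satisfy (1).

**Example 1.4.** Constant functions are definable, so $\mathit{RDF}^+$ can express

$$
z_0=2\ \wedge\ \bigwedge_{i<n}z_{i+1}=z_i\cdot z_i\ \wedge\ (-1<f<1)_{[-1,1]}\ \wedge\ D[f](0)=z_n .
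$$

A suitable multiple of a Chebyshev polynomial of odd degree greater than $z_n$ is a model. By Bernstein's inequality $|f'(0)|\le\deg f\cdot\max_{[-1,1]}|f|$, every polynomial model has degree at least $2^{2^n}$.

## 2. The Decision Algorithm

Let $\varphi$ be a formula whose function variables are among $f_1,\dots,f_m$, with $m\ge1$, and put $F=(f_1,\dots,f_m)$. The algorithm performs branching transformations

$$
\varphi\leadsto\varphi_1\leadsto\varphi_2\leadsto\varphi_3\leadsto\varphi_4,
$$

where $\varphi_4$ belongs to EAR. It accepts if $\varphi_4$ is satisfiable on some branch. There are two variants, analytic and polynomial, which differ in one test. The first two steps adapt the preprocessing of [3].

### 2.1 The algorithm

**Step 1: $\varphi\leadsto\varphi_1$ (removal of negative literals).**

Choose truth values for the atoms which make $\varphi$ true, and form the corresponding conjunction of literals. Replace each negated interval atom by conditions on one, two or three new points that witness its failure. For instance, $\neg\mathrm{Up}(f)_A$ becomes

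$$x_1,x_2\in A\ \wedge\ x_1<x_2\ \wedge\ f(x_1)>f(x_2).$$

Name all numerical subterms by variables. Write every function term as $\ell F$, where $\ell$ is a row of $m$ numerical variables subject to the evident defining equations.

**Step 2: $\varphi_1\leadsto\varphi_2$ (subdivision into cells).**

Consider $0$, $1$, the finite ends of the intervals and the arguments of the functions. Choose their order, identify those chosen to be equal, and call them $a_1<\dots<a_r$. Thus $r\ge2$. The *cells* are the open intervals

$$
I_0={]-\infty,a_1[},\qquad I_j={]a_j,a_{j+1}[}\quad(1\le j<r),\qquad I_r={]a_r,+\infty[}.
$$

Introduce vectors $y_j,t_j$ of numerical variables, with the *interpolation conditions*

$$F(a_j)=y_j,\qquad F'(a_j)=t_j.$$

Use them to express all values of functions and derivatives.

Replace each interval atom by its restrictions to the cells contained in its interval. For comparisons, equalities and derivative bounds, add the arithmetic conditions at the points $a_j$ of the interval. Monotonicity and convexity need no condition at these points, since they amount to monotonicity of a continuous function, namely $\ell F$ or $\ell F'$.

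For a map $H$ with values in $\mathbb R^m$, an expression $u=(\ell,\alpha,\beta)$ determines the function

$$u[H](x)=\ell H(x)+\alpha+\beta x .$$

After changes of sign, every *cell atom* makes one of the following assertions about some $u[F]$ on one cell.

| Kind | Assertion |
|---|---|
| equation | $u[F]=0$ |
| order $0$ | $u[F]>0$ |
| order $1$ | $u[F]'\ge0$, or $u[F]'>0$, or $u[F]$ is strictly increasing |
| order $2$ | $u[F]$ is convex, or $u[F]$ is strictly convex |

An atom $D[f]=c$ is treated as the equation $f-cx-\gamma=0$, with $\gamma$ a new variable.

Steps 1 and 2 do not alter the functions. A $C^1$ map $F$ extends to a model of $\varphi$ if and only if it extends to a model of $\varphi_2$ on some branch.

**Step 3: $\varphi_2\leadsto\varphi_3$ (separation of the affine part).**

Choose a set of cell atoms, called *flat*, which contains all the equations. Put

$$
L(x)=y_1+(x-a_1)t_1,\qquad E=\{v\in\mathbb R^m:\ \ell v=0\text{ for every flat atom}\}.
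$$

Call a map $H$ *admissible* if $H-L$ takes its values in $E$.

Require $F$ to be admissible on all of $\mathbb R$. In each flat atom substitute $L$ for $F$, which makes the atom an arithmetic condition. Replace every other cell atom, of order $k$ and with cell $I$, by the *strict condition*

$$u[F]^{(k)}>0\quad\text{on }I .$$

Every $C^2$ solution of the resulting system $\varphi_3$ is a model of $\varphi_2$.

**Step 4: $\varphi_3\leadsto\varphi_4$ (elimination of function variables).**

Let $a<b$, and let $A$ and $B$ be maps differentiable at $a$ and at $b$, respectively. For a strict condition of order $k$, put

$$s=\frac{u[B](b)-u[A](a)}{b-a}.$$

The pair $A,B$ *passes the chord test* on $[a,b]$ for this condition if

$$
s>0\quad(\text{when }k=1),\qquad u[A]'(a)<s<u[B]'(b)\quad(\text{when }k=2).
$$

Nothing is required when $k=0$.

Keep the arithmetic part of $\varphi_3$. Introduce variables for the coefficients of polynomial maps $P_1,\dots,P_r$ of degree at most $2m+1$, and add the following conditions.

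- **(Loc)** Each $P_j$ is admissible, with $P_j(a_j)=y_j$ and $P_j'(a_j)=t_j$. It satisfies the strict conditions of $I_{j-1}$ just to the left of $a_j$, and those of $I_j$ just to the right of $a_j$.
- **(Ch)** For $1\le j<r$, the pair $P_j,P_{j+1}$ passes the chord test on $[a_j,a_{j+1}]$ for all strict conditions of $I_j$.

In the *analytic variant*, also add the following, with new variables for the parameters.

- **(Tail)** There are $b>a_r$, $e<b$ and an admissible map
$$R(x)=v_0+v_1x+v_2x^2+\frac{v_3}{x-e}$$
which satisfies the strict conditions of $I_r$ on $[b,+\infty[$. The pair $P_r,R$ passes the chord test on $[a_r,b]$ for these conditions. The mirror image of this requirement holds for $I_0$, with its own parameters.

In the *polynomial variant*, add instead:

- **(Inf)** There is an $E$-valued polynomial $T$, divisible by $x^2$ and of degree at most $2m+1$, such that $(\ell T)^{(k)}>0$ near $+\infty$ for every strict condition of $I_r$, and near $-\infty$ for every strict condition of $I_0$.

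These requirements translate into a quantifier-free formula $\varphi_4$ of polynomial size. Indeed, if $P_j$ is written in powers of $x-a_j$, then each sign in (Loc) or (Inf) is read off the first or last nonzero coefficient of a polynomial. Each flat atom, and each inequality in (Tail), is one of finitely many fixed first-order properties of a bounded number of reals. Its quantifiers can be eliminated once and for all.

### 2.2 The decision algorithm at work

For Example 1.2, the points $a_j$ are $-1,0,1$. A strict convexity or concavity atom cannot be flat on an accepting branch, since it fails for affine functions.

Let $(p_f,p_g,p_h)$ be the polynomial map attached to $0$. By (Loc), it satisfies the three comparisons near $0$ on the appropriate sides, whether they are flat or not. Thus $p_h-p_f$ vanishes at $0$ and is positive on both sides, so its derivative vanishes at $0$. On the left, $p_g$ lies between $p_f$ and $p_h$. Hence all three have the same tangent at $0$.

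After subtracting this tangent, (Loc) gives

$$
0<p_f<p_g<p_h\ \text{ on the left},\qquad p_f<p_h<0<p_g\ \text{ on the right}.
$$

Kontsevich's argument now applies to the orders of vanishing at $0$. The first chain gives $\operatorname{ord}p_f\ge\operatorname{ord}p_g\ge\operatorname{ord}p_h$, and the second gives $\operatorname{ord}p_h\ge\operatorname{ord}p_f$. So the three orders are equal. But $p_f$ changes sign and $p_g$ does not. Every branch is therefore rejected.

## 3. Correctness of the Algorithm

### 3.1 Mathematical tools

Fix a branch and values for the numerical variables of $\varphi_3$. We may subtract $L$ from all maps and add $\ell L$ to the affine part of each $u$. After this *normalization*, admissible means $E$-valued. We may also translate the variable $x$, or reflect it. Under reflection, a function $u(x)$ of order $k$ is replaced by $(-1)^ku(-x)$.

The first lemma shows that the degree bounds in Step 4 cost nothing.

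**Lemma 3.1.**

(a) *If a map analytic near $a_j$ has the properties listed in* (Loc), *then so does a polynomial map of degree at most $2m+1$.*

(b) *If a polynomial of any degree has the other properties listed in* (Inf), *then so does one of degree at most $2m+1$.*

*Proof.* (a) Write the map as $y_j+t_jz+\sum_{n\ge2}c_nz^n$, with $z=x-a_j$. Admissibility gives $c_n\in E$. Let $n_1<\dots<n_p$ be the indices $n\ge2$ for which $c_n$ is outside the span of $c_2,\dots,c_{n-1}$. Then $p\le m$. Let $n_i'\in\{2i,2i+1\}$ have the parity of $n_i$, and put

$$P_j=y_j+t_jz+\sum_{i=1}^p c_{n_i}z^{n_i'}.$$

This map is admissible. For any row $\ell$, the least $n\ge2$ with $\ell c_n\ne0$, if there is one, is some $n_i$.

The signs of the $k$-th derivative of a series on the two sides of $z=0$ depend only on its first nonzero term of degree at least $k$, through the sign of the coefficient and the parity of the degree. For each $u$ and each $k\le2$, these data have been preserved.

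(b) Keep instead those coefficients which are outside the span of the coefficients of higher degree, and reassign exponents in the same way. For every $\ell$, this preserves the leading coefficient of $\ell T$ and the parity of its degree. $\dashv$

**Lemma 3.2.** *Let $F$ be an admissible $C^1$ map on $[b,+\infty[$. Let $u_i=(\ell_i,\alpha_i,\beta_i)$ be finitely many expressions, with orders $k_i$. Suppose that on this interval:*

- *$u_i[F]>0$ if $k_i=0$;*
- *$u_i[F]'\ge0$, with $u_i[F]'(b)>0$, if $k_i=1$;*
- *$u_i[F]$ is strictly convex if $k_i=2$.*

*Then some admissible $R$ of the form in* (Tail) *has $R(b)=F(b)$ and $R'(b)=F'(b)$, and satisfies $u_i[R]^{(k_i)}>0$ on $[b,+\infty[$ for all $i$.*

*Proof.* Normalize, take $b=0$, and regard the $\ell_i$ as linear forms on $E$. Let

$$K=\{v\in E:\ \ell_iv\ge0\text{ for all }i\},\qquad J=\{i:\ \ell_i\text{ vanishes on }K\}.$$

By summing suitable elements of $K$, choose $p\in K$ with $\ell_ip>0$ for all $i\notin J$.

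Each $\ell_iF$ is bounded below by an affine function. If $i\in J$, Farkas' lemma expresses $-\ell_i$ as a nonnegative combination of the forms $\ell_h$, so $\ell_iF$ is also bounded above by an affine function.

Hence the vectors $(\ell_iF(x)/x)_{i\in J}$ converge along some sequence $x\to+\infty$. They lie in the image of the linear map $(\ell_i)_{i\in J}$, which is closed. So their limit is $(\ell_iq)_{i\in J}$ for some $q\in E$.

For all $i$, put

$$w_i=u_i[F](0),\qquad d_i=u_i[F]'(0),\qquad \sigma_i=\ell_iq+\beta_i .$$

For $i\in J$, the number $\sigma_i$ is the limit of $u_i[F](x)/x$ along our sequence. Therefore $\sigma_i\ge0$ if $k_i\le1$, and $\sigma_i>d_i$ if $k_i=2$.

For $\delta,\mu>0$, define

$$
R(x)=F(0)+xq+\frac{\delta x}{x+\delta}\,\bigl(F'(0)-q\bigr)+\mu x^2p .
$$

It has the required form, value and derivative, and

$$
u_i[R](x)=w_i+\sigma_ix+(d_i-\sigma_i)\frac{\delta x}{x+\delta}+\mu x^2\,\ell_ip .
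$$

Let $i\in J$, so that the last term vanishes.

- If $k_i=0$, then $u_i[R]\ge w_i-\delta|d_i-\sigma_i|$, which is positive for small $\delta$.
- If $k_i=1$, then $u_i[R]'=(1-\tau)\sigma_i+\tau d_i>0$, where $\tau=\delta^2/(x+\delta)^2\in{]0,1]}$.
- If $k_i=2$, then $u_i[R]''=2(\sigma_i-d_i)\delta^2/(x+\delta)^3>0$.

Fix such a $\delta$, and let $i\notin J$. The sum of the first three terms has first and second derivatives bounded in absolute value by a constant $C$. According as $k_i=0,1,2$, the function $u_i[R]^{(k_i)}$ is at least

$$
w_i-Cx+\mu x^2\ell_ip,\qquad d_i+(2\mu\,\ell_ip-C)x,\qquad 2\mu\,\ell_ip-C .
$$

For large $\mu$, the relevant expression is positive for all $x\ge0$. $\dashv$

**Lemma 3.3.** *Consider finitely many strict conditions and points $a<b$. Let $A,B$ be admissible maps, analytic near $a$ and near $b$, respectively. Suppose that $A$ satisfies the conditions just to the right of $a$, that $B$ satisfies them just to the left of $b$, and that $A,B$ pass the chord tests on $[a,b]$.*

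*Then some admissible $C^2$ map $H$ equals $A$ near $a$, equals $B$ near $b$, and satisfies the conditions on $]a,b[$. If $A,B$ are polynomials of degree at most $2m+1$, then $H$ can be made of at most eleven polynomial pieces, of degree at most $2m+8$.*

*Proof.* Normalize. Choose $a<a'<b'<b$ with $a'$ close to $a$ and $b'$ close to $b$. Then $A$ satisfies the conditions on $]a,a']$, $B$ satisfies them on $[b',b[$, and the chord tests are still passed on $[a',b']$.

Let $S$ be the affine map with $S(a')=A(a')$ and $S(b')=B(b')$. It satisfies the conditions of order $0$ on $[a',b']$, because $u[S]$ is affine and positive at both ends. It satisfies those of order $1$ by the chord test.

The vector $v=B'(b)-A'(a)\in E$ has $\ell v>0$ for every condition of order $2$. So, for small $\delta>0$, the map

$$S_\delta=S+\delta(x-a')(x-b')\,v$$

satisfies all the conditions on $[a',b']$. For those of order $2$, it also satisfies

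$$u[A]'(a')<u[S_\delta]'(a'),\qquad u[S_\delta]'(b')<u[B]'(b').$$

Let $H_0$ be the continuous map obtained by joining $A$, $S_\delta$ and $B$. For each condition, the distribution $u[H_0]^{(k)}$ on $]a,b[$ is a positive piecewise continuous function, plus two positive point masses if $k=2$.

Put $\Lambda_\eta(x)=\eta^{-1}\max(0,1-|x|/\eta)$. Convolution with $\Lambda_\eta$ fixes affine functions and turns continuous maps into $C^2$ maps. Hence $H_0*\Lambda_\eta$ is $E$-valued and satisfies all the conditions on $]a+\eta,b-\eta[$.

Take a $C^2$ piecewise quintic cutoff $\chi$, with four breakpoints and compact support in $]a,b[$, which equals $1$ on an open interval $V\supset[a',b']$. For small $\eta$, put

$$H=H_0+\chi\cdot(H_0*\Lambda_\eta-H_0).$$

The conditions hold on $V$ and outside the support of $\chi$. The remaining set $\operatorname{supp}\chi\setminus V$ is compact, and $H_0$ is smooth near it. There $H\to H_0$ in the $C^2$ norm as $\eta\to0$, so the conditions hold for small $\eta$.

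In the polynomial case, the breakpoints of $H$ are among those of $\chi$ and $a',b',a'\pm\eta,b'\pm\eta$. Convolution raises the degree by at most $2$, and the cutoff by at most $5$. $\dashv$

Next we make room for approximation. Preserving high-order jets at the points of contact is also the idea of [10, Lemma 3.1]. Put

$$
\omega(x)=\prod_{j=1}^r(x-a_j)^{2m+4},\qquad \Omega=|\omega|+|\omega'|+|\omega''| .
$$

**Lemma 3.4.** *Normalize, and let $P_1,\dots,P_r$ satisfy* (Loc). *Let $\Delta$ be $\mathbb R$, or a compact interval with all the $a_j$ in its interior. Let $H\colon\Delta\to E$ be a $C^2$ map which equals $P_j$ near each $a_j$ and satisfies every strict condition on the part of its cell lying in $\Delta$.*

*Then $H=U+\omega\Psi$, where $U$ is an $E$-valued polynomial and $\Psi\colon\Delta\to E$ is $C^2$. Moreover, there is a continuous $\varepsilon\colon\Delta\to{]0,+\infty[}$ with the following property. For any $C^2$ map $\Phi\colon\Delta\to E$, the map $U+\omega\Phi$ satisfies the interpolation conditions, and it satisfies the strict conditions at every point $x$ of their cells where*

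$$\max_{i\le2}\,\bigl|\Phi^{(i)}(x)-\Psi^{(i)}(x)\bigr|<\varepsilon(x). \tag{2}$$

*Proof.* By Hermite interpolation in $E$, choose $U$ congruent to $P_j$ modulo $(x-a_j)^{2m+4}$ for every $j$. Then $\Psi=(H-U)/\omega$ is analytic near each $a_j$ and $C^2$ elsewhere. The claim about interpolation is clear.

For a strict condition with cell $I$, Leibniz's rule gives

$$
\bigl|u[U+\omega\Phi]^{(k)}-u[H]^{(k)}\bigr|\le2\,|\ell|\,\Omega\,\max_{i\le2}\bigl|\Phi^{(i)}-\Psi^{(i)}\bigr| . \tag{3}
$$

Near an endpoint $a_j$ of $I$, the function $u[H]^{(k)}$ is a nonzero polynomial of degree at most $2m+1$, whereas $\Omega=O(|x-a_j|^{2m+2})$. So the quotient $|\ell|\,\Omega/u[H]^{(k)}$, extended by zero outside $I$, is continuous on $\Delta$. Let $\Theta$ be the sum of these quotients over all strict conditions. By (3), the function $\varepsilon=1/(1+2\Theta)$ has the required property. $\dashv$

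Finally, call a $C^1$ model $F$ of $\varphi_2$ *adapted* to a choice of flat atoms if both of the following hold:

- for every flat atom, $\ell F$ is affine on $\mathbb R$;
- for every other atom of order $1$ or $2$, $\ell F$ is affine on no nonempty open interval.

**Lemma 3.5.** *An adapted model is admissible. If maps $P_j$ have the same values and first derivatives as this model at the points $a_j$, then* (Ch) *and* (Tail) *hold.*

*Proof.* For a flat atom, $\ell F$ equals its tangent $\ell L$. This gives admissibility.

For any other atom of order $1$ or $2$, the function $u[F]$ is strictly increasing or strictly convex on its cell, respectively. Hence the pair $F,F$ passes the chord test on every nondegenerate compact subinterval of the closure of that cell. The test involves only values and first derivatives at the ends, so (Ch) follows.

For each strict condition of order $1$ on $I_r$, the set where $u[F]'>0$ is open and dense in $I_r$. Choose $b\in I_r$ in all these sets and apply Lemma 3.2. Since $R$ has the value and derivative of $F$ at $b$, the pair $P_r,R$ passes the chord tests. The cell $I_0$ is handled by reflection. $\dashv$

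### 3.2 Correctness

We use Hoischen's strengthening of Carleman's theorem [13]: *if $\psi\in C^2(\mathbb R)$ and $\varepsilon$ is positive and continuous, then some entire function $\phi$ satisfies $|\phi^{(i)}-\psi^{(i)}|<\varepsilon$ on $\mathbb R$ for $i=0,1,2$.* For real $\psi$, we can make $\phi$ real on $\mathbb R$ by averaging $\phi(z)$ with $\overline{\phi(\bar z)}$.

**Theorem 3.6.** *Let $\varphi$ be a formula of $\mathit{RDF}^*$.*

(a) *It has an analytic model if and only if the analytic variant accepts it. In that case it has an entire model.*

(b) *It has a polynomial model if and only if the polynomial variant accepts it.*

*Proof.* **Soundness.** Let $F$ be an analytic model, and follow a branch on which it is a model of $\varphi_2$. Declare an atom flat exactly when $\ell F$ is affine. By the identity theorem, all equations are flat and $F$ is adapted.

For every other atom, $u[F]^{(k)}$ is analytic, nonnegative on the cell, and not identically zero. It is therefore positive in the cell near each finite endpoint. Lemma 3.1(a) gives (Loc), and Lemma 3.5 gives (Ch) and (Tail).

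If $F$ is polynomial, let $T$ be the sum of its terms of degree at least $2$. This map is $E$-valued. For a strict condition on an unbounded cell, $\ell F$ has degree at least $2$. So $(\ell T)^{(k)}$ has the same leading term as $u[F]^{(k)}$, and it is positive near the infinite end of the cell. Lemma 3.1(b) gives (Inf).

**Completeness, analytic variant.** Take a solution of $\varphi_4$ and normalize. By Lemma 3.3, join consecutive maps $P_j$ to each other, and join $P_1$ and $P_r$ to the two tails. This gives a map $H$ as in Lemma 3.4, with $\Delta=\mathbb R$.

Hoischen's theorem, applied in coordinates on $E$, gives an entire $\Phi$ satisfying (2) everywhere. Then $U+\omega\Phi$ solves $\varphi_3$. Undoing the normalization, we obtain an entire model of $\varphi$.

**Completeness, polynomial variant.** Normalize, and translate $x$ so that $a_r=a$ and $a_1=-a$, with $a>0$. Condition (Inf) involves only the rows $\ell$, so we keep the same polynomial $T$ in the new variable.

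Choose $c>a$ so close to $a$ that $P_r$ satisfies the conditions of $I_r$ on $]a,c]$, and $P_1$ satisfies those of $I_0$ on $[-c,-a[$. Lemma 3.3 gives a map $H$ as in Lemma 3.4, with $\Delta=[-c,c]$.

By Weierstrass' theorem in the $C^2$ norm, some $E$-valued polynomial $\Phi$ satisfies (2) on $[-c,c]$ with $\varepsilon/2$ in place of $\varepsilon$. Thus $Q=U+\omega\Phi$ satisfies all conditions within $[-c,c]$. It remains to correct $Q$ outside this interval.

For each strict condition on an unbounded cell, $\ell T$ has degree at least $2$. Replacing $T(x)$ by $T(\lambda x)$ with $\lambda$ large, we may therefore assume that, for $i=0,1,2$,

$$
\begin{aligned}
(\ell T)^{(i)}&\ge1\quad\text{on }[a,+\infty[ &&\text{for the conditions of }I_r,\\
(-1)^{k-i}(\ell T)^{(i)}&\ge1\quad\text{on }{]-\infty,-a]} &&\text{for the conditions of }I_0.
\end{aligned}\tag{4}
$$

Fix $\rho$ with $a<\rho<c$. For a positive integer $\nu$, put

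$$
W_\nu(x)=\omega(x)\,(x/\rho)^{2\nu},\qquad F_\nu=Q+W_\nu T=U+\omega\cdot\bigl(\Phi+(x/\rho)^{2\nu}T\bigr).
$$

This polynomial is $E$-valued and satisfies the interpolation conditions.

*Bounded cells.* As $\nu\to\infty$, the map $(x/\rho)^{2\nu}T$ tends to $0$ in the $C^2$ norm on $[-a,a]$. By Lemma 3.4, $F_\nu$ satisfies the conditions of the bounded cells for large $\nu$.

*Unbounded cells.* The polynomial $W_\nu$ has even degree and positive leading coefficient, and all its roots lie in $[-a,a]$. Hence $W_\nu^{(i)}\ge0$ on $[a,+\infty[$, and $(-1)^iW_\nu^{(i)}\ge0$ on $]-\infty,-a]$. By (4), all terms in Leibniz's formula for $(W_\nu\,\ell T)^{(k)}$ are nonnegative on the cell of the condition, and

$$u[F_\nu]^{(k)}\ge u[Q]^{(k)}+W_\nu .$$

The right-hand side is positive for $a<|x|\le c$ in that cell. For $|x|\ge c$ we have

$$
W_\nu(x)\ge\min\{\omega(c),\omega(-c)\}\,(c/\rho)^{2\nu}\,(|x|/c)^{2\nu}, \tag{5}
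$$

while $|u[Q]^{(k)}(x)|\le C(|x|/c)^d$ for some $C,d$ independent of $\nu$. Since $c>\rho$, the right-hand side is positive there too when $\nu$ is large.

Thus $F_\nu$ solves $\varphi_3$ for large $\nu$, and it yields a polynomial model of $\varphi$. $\dashv$

**Theorem 3.7.** *Satisfiability over analytic functions and satisfiability over polynomials are decidable, for both $\mathit{RDF}^+$ and $\mathit{RDF}^*$. All four problems are $\exists\mathbb R$-complete.*

*Proof.* There are finitely many branches, and Tarski's method tests each $\varphi_4$.

A choice of branch, together with real values satisfying $\varphi_4$, can be verified in polynomial time on a real RAM. Problems with such verifiers belong to $\exists\mathbb R$ by [8]. Hardness holds because both languages contain the quantifier-free formulas of EAR. $\dashv$

### 3.3 The degree of polynomial models

We use three standard facts.

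- *Quantifier elimination* [1]. Consider formulas with one free variable and a bounded number of quantifier blocks. Suppose that the number of variables, the degrees and the coefficient bit lengths are polynomial in $n$. Then there is an equivalent quantifier-free formula with integer coefficients of bit length $2^{n^{O(1)}}$.
- *Jackson's theorem* [7]. A function with Lipschitz constant $\kappa$ on $[-c,c]$ can be uniformly approximated within $O(\kappa c/d)$ by a polynomial of degree at most $d$.
- *Chebyshev's growth bound* [7]. If $\deg p\le d$ and $|x|\ge c$, then $|p(x)|\le(2|x|/c)^d\max_{[-c,c]}|p|$.

**Theorem 3.8.** *If an $\mathit{RDF}^*$ formula $\varphi$ has a polynomial model, then it has one of degree at most $2^{2^{|\varphi|^{O(1)}}}$.*

*Proof.* Fix an accepting branch. Consider the following data from the last part of the proof of Theorem 3.6: a solution of $\varphi_4$, the numbers $c$ and $\rho$, the map $H$, the polynomial $U$, and a polynomial $T$ satisfying (Inf) and (4). By Lemma 3.3, we may take $H$ to have $O(r)$ polynomial pieces of degree $O(m)$. The data then consist of polynomially many real numbers.

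Call $\kappa$ a *bound* for the data if it exceeds all of the following, for all strict conditions:

- the numbers $|\varphi|$, $|\ell|$, $c$, $1/a$, $1/(\rho-a)$, $1/(c-\rho)$ and $1/\omega(\pm c)$;
- the maxima on $[-c,c]$ of $\Omega$, $|T|$, $|T'|$, $|T''|$ and $|u[H]^{(k)}|$;
- the supremum of $\Omega/u[H]^{(k)}$ on the part of the cell lying in $[-c,c]$;
- the Lipschitz constant of $\Psi''$ on $[-c,c]$.

These quantities are finite. For the third, this was shown in Lemma 3.4. For the last, $\Psi$ is $C^2$ and is analytic on each of finitely many closed pieces.

The assertion "there are data with the stated properties and with bound $\kappa$" is a first-order formula in $\kappa$. After clearing denominators, it has a bounded number of quantifier blocks, and its number of variables, degrees and coefficient bit lengths are polynomial in $|\varphi|$. It defines a nonempty ray. By quantifier elimination and Cauchy's bound on roots, there are data with a bound $\kappa\le2^{2^{|\varphi|^{O(1)}}}$.

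Run the construction with these data. By (3), the constant $\varepsilon=1/(2\kappa^2)$ serves in Lemma 3.4. Approximate $\Psi''$ by Jackson's theorem, in an orthonormal basis of $E$, and integrate twice. This gives $\Phi$, and hence $Q$, of degree at most some $d=\kappa^{O(1)}$.

On $[-a,a]$, the $C^2$ norm of $(x/\rho)^{2\nu}T$ is at most

$$\nu^2\kappa^{O(1)}(1-\kappa^{-2})^{2\nu-2}.$$

For $|x|\ge c$, inequality (3), Chebyshev's bound and (5) give

$$
|u[Q]^{(k)}(x)|\le\kappa^{O(1)}\,2^d\,(|x|/c)^d,\qquad W_\nu(x)\ge\kappa^{-1}(1+\kappa^{-2})^{2\nu}(|x|/c)^{2\nu}.
$$

So some $\nu=\kappa^{O(1)}$ meets both requirements of the construction, and $\deg F_\nu\le\kappa^{O(1)}$. $\dashv$

## 4. The Obstructions

A real point has two sides, left and right. The two sides of $\infty$ are the neighbourhoods of $+\infty$ and of $-\infty$.

Four functions form a *Kontsevich quadruple* at $a\in\mathbb R\cup\{\infty\}$ if, near $a$,

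$$g_1<g_2<g_3<g_4\ \text{ on one side},\qquad g_2<g_4<g_1<g_3\ \text{ on the other}.$$

We use two results from the first chapter of [12]. *Kontsevich's theorem* says that analytic functions form no such quadruple at a real point. *Ghys's theorem* is a converse: if two linear orders on a finite set have no four elements in this relative position, then they are the orders of a family of polynomials just to the left and just to the right of $0$.

**Lemma 4.1.** *Let $a\in\mathbb R\cup\{\infty\}$. Let $Y$ be either a finite set of functions containing $0$, or a finite-dimensional vector space of functions. Suppose that comparison near $a$ orders $Y$ linearly on each side, and that $Y$ has no Kontsevich quadruple at $a$.*

*Then there is a map $\pi$ from $Y$ to polynomials which preserves both orders, sends $0$ to $0$, and is linear in the second case. Its values are divisible by $(x-a)^2$ if $a$ is real, and by $x^2$ if $a=\infty$.*

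*Proof.* Call the two orders $<_-$ and $<_+$. It suffices to realize them on the left and right of $0$. We can then translate, or replace each polynomial $p$ by $x^{2d}p(1/x)$ for one large $d$.

If $Y$ is finite, apply Ghys's theorem, subtract the polynomial assigned to $0$, and multiply by $x^2$.

Let $Y\ne0$ be a vector space. Each positive cone is convex and omits $0$. By separation, there are nonzero linear forms $\lambda_\pm$ such that $\lambda_\pm(g)>0$ implies $g>_\pm0$.

If these forms were independent, we could choose $g_1,\dots,g_4$ on which $\lambda_-$ takes the values $1,2,3,4$ and $\lambda_+$ takes the values $3,1,4,2$. That would be a Kontsevich quadruple. So, after positive scaling, $\lambda_-=\pm\lambda_+$.

Repeat the argument in the common kernel. We obtain linear forms $\lambda_1,\dots,\lambda_p$ on $Y$ and signs $\epsilon_i$ such that $<_+$ is lexicographic in $(\lambda_i)$ and $<_-$ is lexicographic in $(\epsilon_i\lambda_i)$. Choose $2\le n_1<\dots<n_p$ with $(-1)^{n_i}=\epsilon_i$, and put $\pi(g)=\sum_i\lambda_i(g)x^{n_i}$. $\dashv$

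To a $C^1$ model we attach a set $X$ of functions. For $\mathit{RDF}^+$, it consists of $f_1,\dots,f_m$ and all affine functions. For $\mathit{RDF}^*$, it is the linear span of these. Consider the following properties.

- **(Z)** The difference of two distinct members of $X$ has only isolated zeros.
- **(K)** $X$ has no Kontsevich quadruple at a real point.
- **(Z∞)** The difference of two distinct members of $X$ has a bounded set of zeros.
- **(K∞)** $X$ has no Kontsevich quadruple at $\infty$.
- **(G)** Every non-affine $g\in X$ satisfies $|g(x)/x|\to\infty$ as $x\to+\infty$ and as $x\to-\infty$.

**Theorem 4.2.** *Let $\varphi$ be a formula of $\mathit{RDF}^+$ or of $\mathit{RDF}^*$, with $X$ defined accordingly.*

(a) *It has an analytic model if and only if it has a $C^1$ model satisfying* (Z) *and* (K).

(b) *It has a polynomial model if and only if it has a $C^1$ model satisfying all five properties.*

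*Proof.* Analytic models satisfy (Z), and they satisfy (K) by Kontsevich's theorem. Polynomial models clearly satisfy (Z∞) and (G), and they satisfy (K∞) by the substitution in Example 1.3.

Conversely, let $F$ be a $C^1$ model satisfying (Z) and (K). Follow a branch on which it is a model of $\varphi_2$. We show that the algorithm accepts, so that Theorem 3.6 applies.

*Flat atoms.* For each cell atom, write $u[F]=g-h$ with $g,h\in X$, as follows. In $\mathit{RDF}^*$, take $h=0$. In $\mathit{RDF}^+$, take the two functions being compared, or the one function of the atom and an affine function. For atoms of order $1$ or $2$, at least one of $g,h$ is affine.

Declare the atom flat if $g=h$ or if both are affine. By (Z), all equations are flat and $F$ is adapted. By Lemma 3.5, part (a) will follow once (Loc) is established.

*The test (Loc).* Fix $a=a_j$, and let $\tau g$ denote the tangent of $g$ at $a$. By (Z), both sides of $a$ order $X$ linearly. For $g\in X$, define a polynomial

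$$\hat g=\tau g+\pi(g-\tau g),$$

where $\pi$ comes from Lemma 4.1. In $\mathit{RDF}^*$, we apply that lemma to the vector space $\{g\in X:\tau g=0\}$. In $\mathit{RDF}^+$, we apply it separately to each finite set $\{g-w:\ g\in X,\ \tau g=w\}$, with $w$ affine.

The map $g\mapsto\hat g$ fixes affine functions, preserves values and first derivatives at $a$, and is linear in the case of $\mathit{RDF}^*$. It also preserves both orders. For functions with the same tangent, this holds by the choice of $\pi$. Functions with different tangents are ordered as their tangents are.

Put $P=(\hat f_1,\dots,\hat f_m)$, so that $u[P]=\hat g-\hat h$ for every cell atom. For flat atoms we get $u[P]=u[F]$, so $P$ is admissible. The strict conditions of order $0$ hold near $a$ because the orders are preserved.

Consider a strict condition of order $k\in\{1,2\}$ on a cell adjacent to $a$. Let $w$ be the common Taylor polynomial of degree $k-1$ of $u[F]$ and $u[P]$ at $a$. Since $u[F]$ is strictly increasing or strictly convex on the cell, we have

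$$\frac{u[F]-w}{(x-a)^k}>0$$

there. One of $g,h$ is affine, and absorbing $w$ into it leaves it affine. Hence $u[P]-w$ has the same sign as $u[F]-w$ near $a$ in the cell.

The lowest term $\gamma(x-a)^n$ of $u[P]-w$ therefore has $n\ge k$ and $\gamma(x-a)^{n-k}>0$ on that side. So $u[P]^{(k)}>0$ there. Lemma 3.1(a) now gives (Loc), which proves (a).

*The test (Inf).* Assume all five properties. We assign polynomials $\check g$ to the members of $X$ by Lemma 4.1 at $\infty$.

In $\mathit{RDF}^+$, let $Y$ consist of $0$ and the non-affine members of $X$. Put $\check g=\pi(g)$ on $Y$, and $\check g=0$ for affine $g$. In $\mathit{RDF}^*$, let $Y$ be a linear complement of the affine functions in $X$, and let $\check g$ be the image under $\pi$ of the component of $g$ in $Y$.

Put $T=(\check f_1,\dots,\check f_m)$. It is divisible by $x^2$, and $\ell T=\check g-\check h$ for every cell atom. In particular, $T$ is $E$-valued. For an atom that is not flat, (G) and the choice of $\pi$ show that $\ell T$ and $u[F]$ have the same nonzero sign on each side of $\infty$.

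It remains to identify this sign. We claim that $u[F]$ is positive near $+\infty$ for the strict conditions of $I_r$, and has sign $(-1)^k$ near $-\infty$ for those of $I_0$. For $k=0$, this is the atom itself. For $k\ge1$, monotonicity or convexity bounds $u[F]$, respectively $(-1)^ku[F]$, from below by an affine function on the cell. Since $|u[F](x)/x|\to\infty$ by (G), the claim follows.

As $\ell T$ has degree at least $2$, we conclude that $(\ell T)^{(k)}>0$ near the relevant end. Lemma 3.1(b) gives (Inf), which proves (b). $\dashv$

In $\mathit{RDF}^+$, the need for (K) comes entirely from the open and half-open intervals of [3].

**Corollary 4.3.** *Suppose that, in an $\mathit{RDF}^+$ formula, every atom $(f>g)_A$ has an interval spec closed at its finite ends. Then* (K) *can be omitted from both parts of Theorem 4.2.*

*Proof.* Property (K) was used only to define $\hat g$. Define it instead for each $g$ separately, applying Lemma 4.1 to $\{0,\,g-\tau g\}$. This still preserves all comparisons with affine functions, which is what the conditions of order $1$ and $2$ required. A condition of order $0$ now holds strictly at the finite endpoints of its cell, so $P$ satisfies it nearby by continuity. $\dashv$

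## 5. Related Work and Conclusions

### 5.1 Related literature

The languages, the reduction to EAR, the witnesses for negative literals and the chord inequalities come from the work on $\mathit{RDF}^+$ and $\mathit{RDF}^*$ [2, 3], which in turn builds on [4]. Those decision procedures concern continuous or $C^1$ models, and their correctness is not used here. The survey [5] also covers the results of Friedman and Seress [11] on quantified sentences with a single function symbol and the order relation, where analytic functions are among the classes considered. That language has no arithmetic, derivatives or convexity.

The theorems of Kontsevich and Ghys [12] settle the case of finitely many totally ordered graphs near one point. Theorem 4.2 rests on them. It shows that, once affine functions are counted among the graphs, no further obstruction to analytic models arises from several points, prescribed values and slopes, monotonicity, convexity or unbounded intervals.

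Wolibner [16] and Young [17] proved that finite data, with consecutive values distinct, admit a piecewise monotone polynomial interpolant. Closer to our construction are the curve selection lemmas of Fernando and Ueno [10] and of Fernando [9]. They produce polynomial or Nash paths through control points inside semialgebraic sets, over a compact parameter interval. Their sets need not be convex, but they constrain the position of the path. Our constraints are linear, involve two derivatives as well, and extend over the whole line. The smoothing by convolution and cutoff in Lemma 3.3 is standard (see [14, Chapter 2]).

### 5.2 Conclusions

Restricting the function variables of $\mathit{RDF}^*$ to analytic functions, or to polynomials, changes the set of valid formulas. Examples 1.1 and 1.3 show that the $C^1$, analytic and polynomial theories are pairwise distinct, already for $\mathit{RDF}^+$. In both new cases, satisfiability has the complexity of the existential fragment of EAR, although polynomial models may need doubly exponential degree.

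Products of functions are among the extensions proposed in [3]. Over polynomials they lead to undecidability. The identity function is definable, and Denef [6] proved that solvability in $\mathbb R[x]$ of polynomial equations with coefficients in $\mathbb Z[x]$ is undecidable. We have not treated products of analytic functions, nor models consisting of rational functions.
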